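\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theo}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}_*}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\fin}{\begin{flushright}$\Box$\end{flushright}}
\numberwithin{equation}{section}

\begin{document}

\title{Signal detection for inverse problems:\\ a short proof of the sharp asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short and complete proof of the main theorem of Ingster, Laurent and Marteau on minimax signal detection in multidimensional inverse problems. The sharp lower bound is deduced from the upper bound and from the usual second moment estimate, by expanding one square. No expansion of the log-likelihood ratio is needed.
\end{abstract}

\section{Introduction}

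Let $K$ be an injective compact operator between two Hilbert spaces, and suppose that an unknown signal $f$ is observed through
\begin{equation}
Y=Kf+\epsilon\xi,
\label{eq:model}
\end{equation}
where $\xi$ is a Gaussian white noise and $\epsilon>0$. The detection problem is to test
$$H_0: f=0 \quad \mathrm{against} \quad H_1: f\in\Theta,\ \|f\|\geq r_\epsilon,$$
for a given ellipsoid $\Theta$. According to Theorem 1 of Ingster, Laurent and Marteau \cite{ILM}, its difficulty is measured by the value $u_\epsilon$ of an extremal problem. Detection is impossible when $u_\epsilon\to0$, and a weighted chi-square test is consistent when $u_\epsilon\to\infty$. In between, if the weights are uniformly small, the minimax error is asymptotically that of testing $\mathcal N(0,1)$ against $\mathcal N(u_\epsilon,1)$.\\

For direct observations, results of this kind go back to Ermakov \cite{Ermakov} and Ingster \cite{Ingster}; see the monograph \cite{IS}, and \cite{Baraud} for non-asymptotic bounds. For inverse problems, the closest earlier result is Theorem 4.1 of Ingster, Sapatinas and Suslina \cite{ISS}, to which the sketch in \cite{ILM} refers for details. A survey is available in \cite{MS}. The delicate point is the sharp lower bound. It is classically obtained either from an asymptotic expansion of a Bayesian log-likelihood ratio, or from a Gaussian prior which has to be truncated.

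We show that this lower bound follows from two estimates which the rest of the theorem requires anyway. The first is the second moment bound used when $u_\epsilon\to0$, and the second is the bound on the error of the chi-square test. The principle that tests which saturate a second moment bound are optimal is due to Moitra and Wein \cite{MW}, who applied it to the spiked Wigner model. We implement it by approximating the likelihood ratio in $L^2$ by a function of the test statistic, in the manner of Janson's work on random regular graphs \cite{Janson} (see also \cite{BM}). The prior, its second moment and the convexity argument below are classical \cite{Ingster,IS,ISS}. Our contribution is the short proof obtained by combining these ideas with a pathwise bound on the test statistic. No result of these papers is assumed.\\

Section \ref{s:model} fixes the notation and states the theorem. Section \ref{s:comparison} describes which steps of the earlier proofs are removed. The proof is in Section \ref{s:proofs}.

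\section{Minimax testing in an inverse problem framework}
\label{s:model}

\subsection{The sequence space model}

In the singular bases of $K$, the observation (\ref{eq:model}) becomes
\begin{equation}
y_k=b_k\theta_k+\epsilon\xi_k,\qquad k\in\N^d.
\label{eq:sequence}
\end{equation}
Here $\theta\in l^2(\N^d)$ is the sequence of coefficients of $f$, the $b_k$ are non-zero and bounded, and the $\xi_k$ are independent $\mathcal N(0,1)$ variables. We write $\PP_\theta$ and $\E_\theta$ for the law of $y$ and the corresponding expectation. Sums and products run over $k\in\N^d$, and limits are taken as $\epsilon\to0$.

Given positive numbers $a_k$, $R$ and $r_\epsilon$, the alternative is the set
$$\Theta(r_\epsilon)=\Theta_{a,R}(r_\epsilon)=\Big\{\theta\in l^2(\N^d):\ \sum_k a_k^2\theta_k^2\leq R^2,\ \sum_k\theta_k^2\geq r_\epsilon^2\Big\},$$
which is supposed to be non-empty.

\subsection{Minimax type II error}

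A test $\psi$ is a measurable function of $y$ with values in $\{0,1\}$. Its size is $\PP_0(\psi=1)$, and its maximal type II error is
$$\beta_\epsilon(\Theta(r_\epsilon),\psi)=\sup_{\theta\in\Theta(r_\epsilon)}\PP_\theta(\psi=0).$$
Let $\alpha\in]0,1[$. As in \cite{ILM}, a family of tests has level $\alpha$ if its size is at most $\alpha+o(1)$. To make this tolerance explicit, we fix an arbitrary family $\alpha_\epsilon\to\alpha$ in $]0,1[$, for instance $\alpha_\epsilon=\alpha$, and set
$$\beta_\epsilon(\Theta(r_\epsilon),\alpha)=\inf\big\{\beta_\epsilon(\Theta(r_\epsilon),\psi):\ \PP_0(\psi=1)\leq\alpha_\epsilon\big\}.$$
The theorem holds for every such choice. We denote by $\Phi$ the standard Gaussian distribution function and put $H^{(\alpha)}=\Phi^{-1}(1-\alpha)$.

\subsection{Main result}

As in \cite{ILM}, let $\tilde\theta\in\Theta(r_\epsilon)$ be a solution of the extremal problem
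\begin{equation}
u_\epsilon^2=\frac{1}{2\epsilon^4}\inf_{\theta\in\Theta(r_\epsilon)}\sum_k b_k^4\theta_k^4=\frac{1}{2\epsilon^4}\sum_k b_k^4\tilde\theta_k^4,\qquad u_\epsilon>0.
\label{eq:extremal}
\end{equation}
A solution exists whenever $a_k\to\infty$, since a continuous function is then minimized over a compact subset of $l^2$. This covers the Sobolev and tensor product ellipsoids of \cite{ILM}. Define
\begin{equation}
\omega_k=\frac{b_k^2\tilde\theta_k^2}{\sqrt{2\sum_l b_l^4\tilde\theta_l^4}},\qquad
T=\sum_k\omega_k\Big(\frac{y_k^2}{\epsilon^2}-1\Big),\qquad
\Psi_{\epsilon,t}=\mathbf 1_{\{T>t\}},
\label{eq:test}
\end{equation}
and $\omega_0=\sup_k\omega_k$. In \cite{ILM}, the symbol $\omega_0$ is left undefined, and $T$ is printed without the factor $\epsilon^{-2}$ that its thresholds require. On both points we follow \cite[(3.2)--(3.3)]{ISS}.

\begin{theo}
\label{thm:main}
Let $\alpha\in]0,1[$. In the model (\ref{eq:sequence}), the following statements hold.
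\begin{enumerate}
\item
\begin{enumerate}
\item If $u_\epsilon\to0$, then $\beta_\epsilon(\Theta(r_\epsilon),\alpha)\to1-\alpha$.
\item If $u_\epsilon=\mathcal O(1)$ and $\omega_0\to0$, then $\Psi_{\epsilon,H^{(\alpha)}}$ has size $\alpha+o(1)$ and is asymptotically minimax. More precisely,
\begin{eqnarray*}
\beta_\epsilon(\Theta(r_\epsilon),\Psi_{\epsilon,H^{(\alpha)}})&=&\Phi(H^{(\alpha)}-u_\epsilon)+o(1),\\
\beta_\epsilon(\Theta(r_\epsilon),\alpha)&=&\Phi(H^{(\alpha)}-u_\epsilon)+o(1).
\end{eqnarray*}
\end{enumerate}
\item If $u_\epsilon\to+\infty$, then for every $c\in]0,1[$ both the size of $\Psi_{\epsilon,cu_\epsilon}$ and $\beta_\epsilon(\Theta(r_\epsilon),\Psi_{\epsilon,cu_\epsilon})$ tend to $0$.
\end{enumerate}
\end{theo}

\section{Comparison with earlier proofs}
\label{s:comparison}

\subsection{The classical arguments}

Let $L$ be the likelihood ratio of the prior which gives independent random signs to the coordinates of $\tilde\theta$. The proof of item 1(b) outlined in \cite[Section 4.1]{ILM} and \cite[Section 3]{ISS} rests on the expansion
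\begin{equation}
\ln L=u_\epsilon T-u_\epsilon^2/2+o_{\PP_0}(1).
\label{eq:lan}
\end{equation}
To verify it directly, one expands a sum of $\ln\cosh$ terms to fourth order, shows that the quartic terms concentrate at $-u_\epsilon^2/2$, and bounds the remainder. One then locates the critical value of the likelihood ratio test and computes its limiting power. The upper bound uses a Gaussian approximation of $T$ under the alternative, where the variance of $T$ need not stay close to $1$.

The other classical route, explained in \cite[Section 2]{JN}, uses a Gaussian prior. The log-likelihood ratio is then quadratic, but the prior is not carried by the alternative. One has to prove that it concentrates on a slightly larger set, truncate it, and use the continuity of the extremal value in $r_\epsilon$ and $R$.

\subsection{The present argument}

None of these steps appears below. Let $Z\sim\mathcal N(0,1)$, and let $G(z)=e^{uz-u^2/2}$ be the likelihood ratio of $\mathcal N(u,1)$ with respect to $\mathcal N(0,1)$, where $u=u_\epsilon$. The bound $\E_0L^2\leq e^{u^2}$, which proves item 1(a), reads
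$$\E_0L^2\leq\E\, G(Z)^2.$$
For a bounded non-decreasing function $F$, the analysis of the test gives
$$\E_0[LF(T)]\geq\E[G(Z)F(Z)]+o(1),\qquad \E_0F(T)^2=\E F(Z)^2+o(1).$$
Together, these relations yield
$$\E_0\big(L-F(T)\big)^2\leq\E\big(G(Z)-F(Z)\big)^2+o(1),$$
and the right-hand side is small when $F$ is $G$ truncated at a high level. The likelihood ratio is therefore almost a non-decreasing function of $T$, so that thresholding $T$ is almost optimal.

The analysis of the test itself reduces to one inequality (Lemma \ref{lem:path}). It holds on the whole alternative, and it serves for both items 1(b) and 2. The central limit theorem is applied once, under $H_0$.

\section{Proof of Theorem \ref{thm:main}}
\label{s:proofs}

We abbreviate $u=u_\epsilon$, $H=H^{(\alpha)}$ and $\beta(\psi)=\beta_\epsilon(\Theta(r_\epsilon),\psi)$. Put $v_k=b_k\theta_k/\epsilon$ and $\tilde v_k=b_k\tilde\theta_k/\epsilon$. These sequences belong to $l^2$, and
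$$y_k/\epsilon=v_k+\xi_k,\qquad \sum_k\tilde v_k^4=2u^2,\qquad \omega_k=\frac{\tilde v_k^2}{2u},\qquad \sum_k\omega_k^2=\frac12 .$$
In particular $0<\omega_0<1$. Since $\sum_k\omega_k<\infty$, the series defining $T$ converges absolutely almost surely. Under $H_0$, it equals
$$T_0=\sum_k\omega_k(\xi_k^2-1),$$
which has mean $0$ and variance $1$.

\subsection{Proof of item 1(a)}

Let $\pi$ be the law of $(\sigma_k\tilde\theta_k)_k$, where the $\sigma_k$ are independent uniform signs. This prior is carried by $\Theta(r_\epsilon)$. Since $v\in l^2$, the law $\PP_\theta$ has density $L_\theta=\exp(\sum_kv_ky_k/\epsilon-\|v\|^2/2)$ with respect to $\PP_0$ (the Cameron--Martin formula). We set $L=\int L_\theta\,d\pi(\theta)$.

\begin{lemma}
\label{lem:prior}
We have $\E_0L^2\leq e^{u^2}$. Moreover, for every test $\psi$ and every $\kappa>0$,
\begin{equation}
\beta(\psi)+\kappa\,\PP_0(\psi=1)\geq\E_0\min(L,\kappa).
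\label{eq:bayes}
\end{equation}
\end{lemma}
\textsc{Proof of Lemma \ref{lem:prior}}. Let $\sigma'$ be an independent copy of $\sigma$. Since $\E_0[L_\theta L_{\theta'}]=e^{\langle v,v'\rangle}$, Fubini's theorem and the inequality $\cosh x\leq e^{x^2/2}$ give
$$\E_0L^2=\E\exp\Big(\sum_k\sigma_k\sigma_k'\tilde v_k^2\Big)=\prod_k\cosh(\tilde v_k^2)\leq e^{u^2}.$$
For (\ref{eq:bayes}), note that $\beta(\psi)\geq\int\PP_\theta(\psi=0)\,d\pi(\theta)=\E_0[L(1-\psi)]$ and that $L(1-\psi)+\kappa\psi\geq\min(L,\kappa)$.
\fin

Take $\kappa=1$. As $\min(L,1)\geq1-|L-1|$ and $\E_0(L-1)^2\leq e^{u^2}-1$, we get the first inequality in
$$1-\alpha_\epsilon-\sqrt{e^{u^2}-1}\ \leq\ \beta_\epsilon(\Theta(r_\epsilon),\alpha)\ \leq\ 1-\alpha_\epsilon .$$
For the second, fix an index $k$ and reject when $|y_k|>\epsilon H^{(\alpha_\epsilon/2)}$. This test has size $\alpha_\epsilon$. Its type II error is at most $1-\alpha_\epsilon$, because a centered interval has the largest standard Gaussian measure among its translates. Item 1(a) follows.

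\subsection{Proof of item 2}

\begin{lemma}
\label{lem:path}
Let $y$ be given by (\ref{eq:sequence}) with $\theta\in\Theta(r_\epsilon)$. There is a variable $N\sim\mathcal N(0,1)$, depending on $\theta$ and $\xi$, such that almost surely
\begin{equation}
T\geq T_0+(1-\eta)u-\frac{\omega_0}{\eta}N^2\qquad\forall\eta\in]0,1[.
\label{eq:path}
\end{equation}
\end{lemma}
\textsc{Proof of Lemma \ref{lem:path}}. Let $h=\sum_k\omega_kv_k^2$. The constraints defining $\Theta(r_\epsilon)$ are linear in the $\theta_k^2$. Hence, for $\lambda\in[0,1]$, the sequence with terms $((1-\lambda)\tilde\theta_k^2+\lambda\theta_k^2)^{1/2}$ belongs to $\Theta(r_\epsilon)$. By (\ref{eq:extremal}), the quadratic polynomial
$$\lambda\mapsto\sum_k\big((1-\lambda)\tilde v_k^2+\lambda v_k^2\big)^2$$
attains its minimum over $[0,1]$ at $0$. Its derivative there is $4u(h-u)$, so $h\geq u$.

Expanding the squares in $T$ gives $T=T_0+h+2\sum_k\omega_kv_k\xi_k$. The last sum can be written $sN$, with $N\sim\mathcal N(0,1)$ and $s^2=\sum_k\omega_k^2v_k^2\leq\omega_0h$. Thus
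$$2|sN|\leq2\sqrt{\omega_0h}\,|N|\leq\eta h+\omega_0N^2/\eta,$$
and (\ref{eq:path}) follows from $h\geq u$.
\fin

Take $\eta=(1-c)/2$. By (\ref{eq:path}), the event $T\leq cu$ implies $\eta u\leq|T_0|+N^2/\eta$. The inequalities of Markov and Chebyshev then give
$$\beta(\Psi_{\epsilon,cu})\leq\frac{1+1/\eta}{\eta u}\qquad\mathrm{and}\qquad\PP_0(\Psi_{\epsilon,cu}=1)\leq\frac1{c^2u^2}.$$
This proves item 2.

\subsection{Proof of item 1(b)}

Since $u$ is bounded, it suffices to argue along an arbitrary sequence $\epsilon\to0$ on which $u$ has a limit $u_*\in[0,\infty[$. Let $Z\sim\mathcal N(0,1)$. We have
$$\sum_k\E\big|\omega_k(\xi_k^2-1)\big|^3\leq\frac{\omega_0}{2}\,\E|Z^2-1|^3\to0 .$$
By Lyapunov's central limit theorem, $T_0\to Z$ in distribution. (To reduce to finite sums, discard a tail of variance at most $\epsilon$.) In particular, the size of $\Psi_{\epsilon,t}$ tends to $1-\Phi(t)$ for each fixed $t$, and this limit is $\alpha$ for $t=H$.\\

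\noindent
\textbf{Upper bound.} Take $\eta=\sqrt{\omega_0}$ in (\ref{eq:path}). For any choice of $\theta_\epsilon\in\Theta(r_\epsilon)$, we obtain
$$T\geq T_0+u-\sqrt{\omega_0}\,(u+N^2),$$
and the right-hand side tends to $Z+u_*$ in distribution by Slutsky's lemma. Let $F:\R\to\R$ be bounded and non-decreasing, hence continuous outside a countable set. Applying $F$ to both sides, and choosing $\theta_\epsilon$ which minimizes $\E_\theta F(T)$ up to $\epsilon$, we find
\begin{equation}
\liminf\ \inf_{\theta\in\Theta(r_\epsilon)}\E_\theta F(T)\geq\E F(Z+u_*).
\label{eq:monotone}
\end{equation}
For $F=\mathbf 1_{]t,\infty[}$, this reads $\limsup\beta(\Psi_{\epsilon,t})\leq\Phi(t-u_*)$. If $t>H$, the size of $\Psi_{\epsilon,t}$ is eventually smaller than $\alpha_\epsilon$. Taking first $t=H$, and then $t\downarrow H$, we get
\begin{equation}
\begin{array}{rcl}
\limsup\beta(\Psi_{\epsilon,H})&\leq&\Phi(H-u_*),\\[2pt]
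\limsup\beta_\epsilon(\Theta(r_\epsilon),\alpha)&\leq&\Phi(H-u_*).
\end{array}
\label{eq:upper}
\end{equation}

\noindent
\textbf{Lower bound.} Let $G(z)=e^{u_*z-u_*^2/2}$ be the density of the law of $Z+u_*$ with respect to that of $Z$. It is non-decreasing, and $\E\,G(Z)^2=e^{u_*^2}$. Set $\kappa=G(H)$, fix $M\geq\kappa$, and take $F=\min(G,M)$. By (\ref{eq:monotone}),
$$\liminf\E_0[LF(T)]=\liminf\int\E_\theta F(T)\,d\pi(\theta)\geq\E F(Z+u_*)=\E[G(Z)F(Z)].$$
We also have $\limsup\E_0L^2\leq\E\,G(Z)^2$ by Lemma \ref{lem:prior}, and $\E_0F(T)^2\to\E F(Z)^2$. Expanding the square, we obtain
\begin{equation}
\limsup\E_0\big(L-F(T)\big)^2\leq\E\big(G(Z)-F(Z)\big)^2=:\rho_M^2 .
\label{eq:square}
\end{equation}
Since $\min(F,\kappa)=\min(G,\kappa)$, we have $\min(L,\kappa)\geq\min(G(T),\kappa)-|L-F(T)|$. With (\ref{eq:square}) and the Cauchy--Schwarz inequality, this gives
\begin{eqnarray*}
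\liminf\E_0\min(L,\kappa)&\geq&\E\min(G(Z),\kappa)-\rho_M\\
&=&\E\big[G(Z)\mathbf 1_{\{Z\leq H\}}\big]+\kappa\,\PP(Z>H)-\rho_M\\
&=&\Phi(H-u_*)+\kappa\alpha-\rho_M .
\end{eqnarray*}
By dominated convergence, $\rho_M\to0$ as $M\to\infty$. It now follows from (\ref{eq:bayes}) that all tests $\psi_\epsilon$ of size at most $\alpha+o(1)$ satisfy
$$\liminf\beta(\psi_\epsilon)\geq\Phi(H-u_*).$$
This applies to $\Psi_{\epsilon,H}$, and to tests which attain $\beta_\epsilon(\Theta(r_\epsilon),\alpha)$ up to $\epsilon$. In view of (\ref{eq:upper}), both $\beta(\Psi_{\epsilon,H})$ and $\beta_\epsilon(\Theta(r_\epsilon),\alpha)$ converge to $\Phi(H-u_*)$. So does $\Phi(H-u_\epsilon)$, which proves item 1(b) and completes the proof of Theorem \ref{thm:main}.
\fin

\begin{thebibliography}{99}

\bibitem{BM}
D. Banerjee and Z. Ma.
Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models.
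arXiv:1804.00567, 2018.

\bibitem{Baraud}
Y. Baraud.
Non-asymptotic minimax rates of testing in signal detection.
\emph{Bernoulli}, 8:577--606, 2002.

\bibitem{Ermakov}
M. S. Ermakov.
Minimax detection of a signal in a Gaussian white noise.
\emph{Theory Probab. Appl.}, 35:667--679, 1990.

\bibitem{Ingster}
Yu. I. Ingster.
Asymptotically minimax hypothesis testing for nonparametric alternatives. I, II, III.
\emph{Math. Methods Statist.}, 2:85--114, 171--189, 249--268, 1993.

\bibitem{ILM}
Yu. I. Ingster, B. Laurent and C. Marteau.
Signal detection for inverse problems in a multidimensional framework.
arXiv:1402.4773, 2014.

\bibitem{ISS}
Yu. I. Ingster, T. Sapatinas and I. A. Suslina.
Minimax signal detection in ill-posed inverse problems.
\emph{Ann. Statist.}, 40:1524--1549, 2012.

\bibitem{IS}
Yu. I. Ingster and I. A. Suslina.
\emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}.
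Lecture Notes in Statistics 169. Springer, 2003.

\bibitem{Janson}
S. Janson.
Random regular graphs: asymptotic distributions and contiguity.
\emph{Combin. Probab. Comput.}, 4:369--405, 1995.

\bibitem{JN}
P. Ji and M. Nussbaum.
Sharp adaptive nonparametric testing for Sobolev ellipsoids.
arXiv:1210.8162, 2012.

\bibitem{MS}
C. Marteau and T. Sapatinas.
A unified treatment for non-asymptotic and asymptotic approaches to minimax signal detection.
arXiv:1406.5387, 2014.

\bibitem{MW}
A. Moitra and A. S. Wein.
Precise error rates for computationally efficient testing.
arXiv:2311.00289, 2023.

\end{thebibliography}

\end{document}
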